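# The Thermodynamic Cost of Statistically Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second law limits how cheaply a device can learn, and the Cramér–Rao bound limits how quickly. We show that the two limits cannot be approached together, and we find the exact trade-off. The result covers every regular statistical model and every device that reads each sample once, with no restriction on memory, computation or operating time. As the acquired information grows, the thermodynamic and statistical efficiencies obey $e_{\rm th}\le\frac12(1+\sqrt{1-e_{\rm st}})$. The whole curve is attained by stochastic gradient descent in linear regression, and by a reversible accumulator in every smooth parametric model of finite-precision data. Learning $d$ parameters from $n$ samples at a fraction $\gamma$ of the Cramér–Rao rate therefore costs $k_BT\,d\ln n/(1+\sqrt{1-\gamma})$ to leading order, whatever the precision. A fully efficient learner pays twice the second-law minimum. We also determine the exact trade-off between dissipation and the learning curve for infinite-dimensional regression with a power-law spectrum.

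## I. Introduction

Landauer's principle assigns a minimum energy to a given computation [1]–[3]. D'Ambrosia, Daniels, DeWeese and Sahai [4] evaluated this energy for two ways of fitting a one-parameter line: the least-squares formula and stochastic gradient descent (SGD). At floating-point precision $p$, both cost roughly $2p\,k_BT\ln2$ per sample, nearly all of which pays for erasing the data. This leaves open what learning itself costs. If the data are left intact and any algorithm may be used, how much work does a given statistical performance require?

Still, Sivak, Bell and Crooks [5] identified the dissipation of a driven memory with the nonpredictive information it holds. Goldt and Seifert [6] showed that a neural network acquires no more information than it pays for thermodynamically, so its efficiency is at most one. Neither result says how much dissipation good statistical performance forces. More recent bounds treat Langevin systems, learning speed, or finite-rate protocols [8]–[11].

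The closest precedent is due to Hartich, Barato and Seifert [7]. They proved that a steady-state sensor whose present state is as informative as its whole history has efficiency at most $1/2$, and they worked out the trade-off for linear Langevin sensors. Their theorem concerns autonomous dynamics tracking a moving signal, and it compares the sensor with its own past. Here we allow arbitrary driven protocols, including infinitely slow ones, and measure performance by predictions on new data.

Section III proves a lower bound for all one-pass learners and all sample sizes. Its leading-order form is

$$
W\;\ge\;\frac{2I}{1+\sqrt{1-I/R}}, \tag{1}
$$

where $W$ is the work in units of $k_BT$, $I$ is the information acquired about the parameter, and $R$ is the cumulative prediction regret. The proof relates dissipation to the sphere-packing exponent of channel coding. Section IV shows that (1) is attained at every value of $I/R$. Section V derives an exact scaling law for a standard model of kernel regression, the extension proposed in [4].

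## II. Preliminaries

A parameter $\theta$ is drawn from a prior on a standard Borel space. Given $\theta$, the samples $Z_1,Z_2,\dots$ are independent with law $P_\theta$ and positive density $p_\theta$. We assume $I(\theta;Z_1)<\infty$. Logarithms are natural. We write $H$ for discrete entropy, $h$ for differential entropy, and $D$ for Kullback–Leibler divergence.

A *learner* is a sequence of discrete memory states $M_0,\dots,M_n$, each of finite entropy. The state $M_0$ is independent of the parameter and the data. Each $M_t$ is an arbitrary, possibly random and time-dependent, function of $(M_{t-1},Z_t)$. The memory includes everything the device retains, such as weights, optimizer state and stored samples. The learner may depend on $n$ and on the prior.

### A. Physical Implementation

As in [4], all logical states have equal energy and internal entropy, and the bath has temperature $T$. The generalized Landauer principle states that an operation lowering the Shannon entropy of the memory by $s$ requires mean work at least $k_BTs$. This holds for either sign of $s$ and for random operations, and the bound is approached quasistatically [2].

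During step $t$, the sample $Z_t$ controls the operation and is not modified. Afterwards it is unavailable. The device is cyclic: it prepares $M_0$ from a blank state and finally resets $M_n$. Its Landauer cost is therefore $\Delta E_{min}=k_BT\,W$, where

$$
\begin{aligned}
W&=-H(M_0)+\sum_{t=1}^n\big[H(M_{t-1}|Z_t)-H(M_t|Z_t)\big]+H(M_n)\\
&=\sum_{t=1}^n\big[I(M_t;Z_t)-I(M_{t-1};Z_t)\big].
\end{aligned}\tag{2}
$$

This is the setting of [5], closed into a cycle. It differs from the convention of [4] in two ways. First, we do not charge for destroying the samples. For discrete data that would add $H(Z_t|M_t)\ge0$ at each step, so our lower bounds also cover devices that erase their inputs. Second, we charge for the final reset. Otherwise an unrestricted learner could export all its waste entropy with the model.

### B. Thermodynamic and Statistical Efficiency

The information acquired is $I=I(\theta;M_n)$. The smallest excess log-loss with which the next sample can be predicted from the memory is

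$$
r_t=\min_q\mathbb E\,D\big(P_\theta\,\|\,q(\cdot|M_t)\big)=I(\theta;Z_{t+1}|M_t).
$$

The *regret* is $R=\sum_{t=0}^{n-1}r_t$. In regression with a known input law and Gaussian noise of variance $\sigma^2$, $r_t$ is at most the excess mean-squared test error divided by $2\sigma^2$. Define

$$
e_{\rm th}=I/W,\qquad e_{\rm st}=I/R.
$$

The first is the analogue of the efficiency in [6]. The second is the fraction of the new information offered by the samples that the learner keeps. It equals one when the memory is always a sufficient statistic.

We call $W-I$ the *dissipation*. It is the cost that remains even if the final reset is performed with knowledge of $\theta$.

### C. Information Balance

Two quantities describe the sample just processed:

$$
j_t=I(M_t;Z_t|\theta),\qquad b_t=I(\theta;Z_t|M_t).
$$

The first is what the memory knows about the sample's noise. The second is what the sample could still teach it.

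**Lemma II.1.** *Every learner satisfies $r_t\le r_0$ and*

$$
I\le\sum_{t=1}^n(r_{t-1}-b_t)\le R,\qquad W-I\ge\sum_{t=1}^nj_t. \tag{3}
$$

*Moreover, for $s<t$,*

$$
I(M_t;Z_{s+1},\dots,Z_t|\theta)\le j_{s+1}+\dots+j_t. \tag{4}
$$

*Proof.* Expand $I(\theta,M_{t-1};Z_t)$ and $I(\theta,M_t;Z_t)$ in both orders. Since $M_{t-1}$ and $Z_t$ are independent given $\theta$,

$$
r_0=I(M_{t-1};Z_t)+r_{t-1},\qquad r_0+j_t=I(M_t;Z_t)+b_t.
$$

Hence $r_t\le r_0$ and $W=\sum_t(j_t+r_{t-1}-b_t)$. Data processing gives $I(\theta;M_t,Z_t)\le I(\theta;M_{t-1},Z_t)$, that is,

$$
I(\theta;M_t)-I(\theta;M_{t-1})\le r_{t-1}-b_t.
$$

Summing proves (3). By the chain rule and data processing, the left side of (4) is at most $j_t+I(M_{t-1};Z_{s+1},\dots,Z_{t-1}|\theta)$. Induction proves (4). ∎

## III. Landauer Cost of an Arbitrary Learner

### A. Regular Models

Call the model *regular* if for every $\delta\in(0,1)$ there is a discrete function $U=U(\theta)$ with $H(U)<\infty$ such that

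$$
\int\frac{|p_\theta-p_{\theta'}|^3}{p_{\theta'}^2}\le\frac\delta2\int\big(\sqrt{p_\theta}-\sqrt{p_{\theta'}}\big)^2
\quad\text{whenever }U(\theta)=U(\theta'). \tag{5}
$$

Informally, a single sample gives only weak evidence between nearby parameters. The condition places no restriction on the learner.

**Lemma III.1.** *The following models are regular.*

1. *Any model for which $\{\ln p_\theta\}$ is totally bounded in the supremum norm.*
2. *Regression $y=f_\theta(x)+\sigma\xi$ with standard Gaussian $\xi$, any fixed input law, and $\{f_\theta\}$ totally bounded in the supremum norm.*
3. *Linear regression in $\mathbb R^d$ with Gaussian inputs and noise, under a prior with finite second moment.*

The proof is in Appendix A. Case 2 includes neural networks of fixed architecture with continuous activations, bounded weights and bounded inputs. It also includes nonparametric classes, such as uniformly bounded 1-Lipschitz functions on a cube.

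### B. The Trade-off

**Theorem III.2 (Work–regret trade-off).** *Let the model be regular, fix $\delta\in(0,1)$, and put $C_\delta=H(U)+I(\theta;Z_1)$. For every $n$ and every learner with $I\ge C_\delta$,*

$$
W-I\;\ge\;(1-\delta)\Big(\sqrt R-\sqrt{R-I+C_\delta}\Big)^2. \tag{6}
$$

*Consequently, along any sequence of learners with $I\to\infty$,*

$$
e_{\rm th}\le\frac{1+\sqrt{1-e_{\rm st}}}2+o(1),\qquad R\,(W-I)\ge\Big(\frac14-o(1)\Big)I^2. \tag{7}
$$

The mechanism is as follows. By (3), a learner gains information only when the sample it has processed becomes less informative than a fresh one. Given $\theta$, those two samples differ only through what the memory knows about the noise in the first. That knowledge is dissipated when the sample leaves. The next lemma gives the exchange rate.

**Lemma III.3.** *Let $\nu$ be a law on one level set of $U$, and let $P(d\theta,dz)=\nu(d\theta)P_\theta(dz)$. Let $Q$ be any law of $(\theta,Z)$ with $\theta$-marginal $\nu$. Write $I_P$ and $I_Q$ for the mutual information of $\theta$ and $Z$ under these laws. For $\epsilon\in(0,1)$ and $\kappa=\epsilon/(1-\epsilon)$,*

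$$
D(Q\|P)+\kappa I_Q\ge(\epsilon-\delta\epsilon^2)\,I_P. \tag{8}
$$

Minimizing $D(Q\|P)$ subject to $I_Q\le b$ gives the sphere-packing exponent of the channel $\theta\mapsto Z$ at input law $\nu$ [13]. For very noisy channels, this exponent has the classical limiting form $(\sqrt{I_P}-\sqrt b)^2$ [12]. Lemma III.3, proved in Appendix B, is a version with multiplicative error that is uniform in $\nu$. Uniformity is needed because $\nu$ will be the posterior of an arbitrary learner.

*Proof of Theorem III.2.* Put

$$
r_t'=I(\theta;Z_{t+1}|M_t,U),\qquad b_t'=I(\theta;Z_t|M_t,U).
$$

Let $S$, $B$ and $J$ be the sums of $r_t'$, $b_t'$ and $j_t$ over $1\le t\le n$. Since $U$ is a function of $\theta$, we have $r_t'\le r_t$. Together with $r_n\le r_0$, this gives $S\le R$.

Apply the first inequality of (3) conditionally on $U$:

$$
I-H(U)\le I(\theta;M_n|U)\le r_0+S-B.
$$

With $I'=I-C_\delta\ge0$, this says $B\le S-I'$.

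Now fix $t$ and condition on a value of $(M_t,U)$. Let $Q$ be the conditional law of $(\theta,Z_t)$. The corresponding $P$ is the conditional law of $(\theta,Z_{t+1})$. The averages of $D(Q\|P)$, $I_Q$ and $I_P$ over $(M_t,U)$ are $j_t$, $b_t'$ and $r_t'$. Averaging (8) and summing over $t$ gives

$$
J+\kappa B\ge(\epsilon-\delta\epsilon^2)S.
$$

For $k>0$, choose $\kappa=(1-\delta)k$. Then $\epsilon=\kappa/(1+\kappa)\le k/(1+k)$, so

$$
\epsilon-\delta\epsilon^2\ge\epsilon\Big(1-\frac{\delta k}{1+k}\Big)=\frac{(1-\delta)k}{1+k}.
$$

It follows that

$$
\frac J{1-\delta}\ge\sup_{k>0}\Big[\frac{kS}{1+k}-kB\Big]=(\sqrt S-\sqrt B)^2\ge\big(\sqrt S-\sqrt{S-I'}\big)^2.
$$

The last expression is nonincreasing in $S$. Since $S\le R$ and $W-I\ge J$, this proves (6).

The square in (6) equals

$$
I'\,\frac{1-\sqrt{1-I'/R}}{1+\sqrt{1-I'/R}},
$$

which is at least $I'^2/(4R)$. Letting $I\to\infty$ and then $\delta\to0$ gives (7). ∎

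## IV. Landauer Cost of Efficient Estimation

We consider two families with $\theta\in\mathbb R^d$. In both, the prior has finite second moment and finite differential entropy.

**(A) Linear regression.** Here $Z=(x,y)$ and $y=\theta^Tx+\sigma\xi$, with independent $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$. For $d=1$ this is the data model of [4], up to rescaling.

**(B) Smooth models of finite-precision data.** Here $Z$ takes finitely many values and $\theta$ lies in a compact set $\Theta$. The map $\theta\mapsto p_\theta$ is positive and $C^2$ near $\Theta$. On $\Theta$ it is injective and has nonsingular Fisher matrix $F(\theta)$.

Both families are regular by Lemma III.1.

An estimator whose error covariance is $1/\gamma$ times the Cramér–Rao bound has excess log-loss about $d/(2\gamma t)$ at time $t$. Accordingly, call a sequence of learners, one for each $n$, *$\gamma$-efficient* if

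$$
R\le(1+o(1))\frac d{2\gamma}\ln n
$$

and $\theta$ can be estimated from $M_n$ with mean-squared error $O(1/n)$. The case $\gamma=1$ corresponds to the regret of exact Bayesian inference [14].

**Theorem IV.1 (Exact cost).** *Let $\gamma\in(0,1]$. In both (A) and (B), the least Landauer cost of $\gamma$-efficient learning is*

$$
\boxed{\;\Delta E_{min}=(1+o(1))\,\frac{k_BT\,d\ln n}{1+\sqrt{1-\gamma}}\;} \tag{9}
$$

*That is, every $\gamma$-efficient sequence costs at least this much, and some $\gamma$-efficient sequence costs at most this much.*

Throughout the proof we use

$$
a=\frac1{1+\sqrt{1-\gamma}}\in\Big(\frac12,1\Big],\qquad\text{so that}\qquad\gamma=\frac{2a-1}{a^2}.
$$

### A. The Lower Bound

Gaussians maximize entropy at a given second moment, so the final error condition gives

$$
I\ge h(\theta)-\frac d2\ln O(1/n)=\frac d2\ln n-O(1).
$$

The bound on $W$ in (6) increases with $I$ and decreases with $R$. Substituting the bounds on both yields

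$$
\liminf_{n\to\infty}\frac W{\frac d2\ln n}\ge1+(1-\delta)\frac{(1-\sqrt{1-\gamma})^2}\gamma.
$$

As $\delta\to0$, the right side tends to $2a$.

### B. Linear Regression via Stochastic Gradient Descent

Store the weights on the grid $\Delta\mathbb Z^d$, where $1/\Delta$ is any integer at least $n^2$. Let $[\cdot]_\Delta$ denote rounding to the nearest grid point. Draw $M_0$ uniformly from the grid points of $[0,1)^d$. At step $t$, add to $M_{t-1}$ an independent dither, uniform on $[-\Delta/2,\Delta/2)^d$, and call the result $V_t$. Then set

$$
M_t=\big[V_t+\eta_tx_t(y_t-x_t^TV_t)\big]_\Delta,\qquad\eta_t=\frac a{t+d+2}. \tag{10}
$$

The dither only specifies the transition probabilities between grid points. It is not stored.

*Work.* Condition on $Z_t$. The map inside the brackets is affine in $V_t$, with determinant $1-\eta_t|x_t|^2$. Every random vector $Y$ satisfies $h(Y)\le H([Y]_\Delta)+d\ln\Delta$, with equality when $Y$ is uniform within each cell, as $V_t$ is. Hence

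$$
H(M_{t-1}|Z_t)-H(M_t|Z_t)\le-\mathbb E\ln\big|1-\eta_t|x_t|^2\big|\le d\eta_t+O(\eta_t^2).
$$

For the last inequality, put $s=\eta_t|x_t|^2$. When $s\le1/2$, we have $-\ln|1-s|\le s+s^2$. When $s\ge2$, it is nonpositive. On $[1/2,2]$ it is integrable, and the density of $s$ there is exponentially small in $1/\eta_t$.

The error analysis below shows that $\mathbb E|M_t|^2$ is bounded. The maximum-entropy bound then gives $H(M_n)\le-d\ln\Delta+O(1)=H(M_0)+O(1)$. By (2),

$$
W\le ad\ln n+O(1),
$$

uniformly in $\Delta$.

*Error.* Let $\hat\theta_t$ be SGD without dither or rounding, started at $M_0$. Its mean-squared error satisfies

$$
v_t=\big(1-2\eta_t+(d+2)\eta_t^2\big)v_{t-1}+\eta_t^2\sigma^2d.
$$

Chung's lemma [15] states that if $v_t=(1-c/t+O(t^{-2}))v_{t-1}+(b+o(1))t^{-2}$ with $c>1$, then $tv_t\to b/(c-1)$. Thus $tv_t\to\sigma^2d/\gamma$.

The factor multiplying $v_{t-1}$ is at most one, so each update is a contraction in $L^2$ on differences of iterates. Dither and rounding together add at most $\Delta\sqrt d$ per step. The $L^2$ distance between $M_t$ and $\hat\theta_t$ is therefore at most $t\Delta\sqrt d\le\sqrt d/t$. It follows that

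$$
r_t\le\frac{\mathbb E|M_t-\theta|^2}{2\sigma^2}=(1+o(1))\frac d{2\gamma t}
$$

as $t\to\infty$, uniformly in $n\ge t$. The learner is $\gamma$-efficient, which proves Theorem IV.1 for (A).

### C. Smooth Models of Finite-precision Data

For (B), the learner forms a rough pilot estimate and then adds the score of sample $t$, with weight $t^{a-1}$, to a register. Every update is reversible given the sample. The whole cost is the growth in the entropy of the memory, which is at most $ad\ln n+O(\ln\ln n)$. Appendix C gives the details and completes the proof of Theorem IV.1.

Both constructions have $e_{\rm st}\ge\gamma-o(1)$ and $e_{\rm th}\ge\frac12(1+\sqrt{1-\gamma})-o(1)$. The curve in (7) is therefore exact at every $\gamma\in(0,1]$.

## V. Dissipation-aware Scaling Laws

We now turn to infinitely many parameters. Let

$$
y=\sum_{i\ge1}\theta_ix_i+\xi,\qquad\theta_i\sim\mathcal N(0,i^{-\alpha}),\qquad\alpha>1,
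$$

where $x_i$ and $\xi$ are standard Gaussian and all these variables are independent. This is the Gaussian-feature model of kernel regression used to study scaling laws [16]. The excess test error at time $t$ is $\mathcal E_t=\mathbb E|\theta-\mathbb E[\theta|M_t]|^2$.

In the spirit of the profit model of [4], we price accuracy against energy. Fix rationals $0=\tau_0<\tau_1<\dots<\tau_L=1$ and put $\omega_\ell=\tau_\ell-\tau_{\ell-1}$. The model is released at the times $\tau_\ell n$, which we take to be integers. Errors in release $\ell$ have price $n\rho_\ell\ge0$. The objective is

$$
\Phi=(W-I)+n\sum_{\ell=1}^L\rho_\ell\,\mathcal E_{\tau_\ell n}.
$$

For angles $\phi\in[0,\pi/2)^L$, define $s_\ell=s_\ell(\phi)$ by $s_0=0$ and

$$
\sqrt{s_\ell}=\sqrt{s_{\ell-1}}\cos\phi_\ell+\sqrt{\omega_\ell}\sin\phi_\ell. \tag{11}
$$

Set

$$
V(\beta)=\min_\phi\sum_{\ell=1}^L\Big[-\ln\cos\phi_\ell+\frac{\rho_\ell}{\beta+s_\ell}\Big].
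$$

**Theorem V.1 (Exact scaling law).** *As $n\to\infty$,*

$$
n^{-1/\alpha}\inf_{\text{learners}}\Phi\;\longrightarrow\;\int_0^\infty V(u^\alpha)\,du.
$$

The proof is in Appendix D. The optimization over all algorithms reduces to choosing $L$ angles for each mode. The quantity $ns_\ell$ is the Fisher information that the memory holds about the mode. Mixing in a new block of data at angle $\phi$ dissipates $-\ln\cos\phi$.

With a single release, retaining a fraction $s$ of the available Fisher information dissipates $-\frac12\ln(1-s)$. This expression is familiar from Gaussian remote source coding [17], and related inequalities between Fisher and mutual information appear in [18]. Its divergence at $s=1$ has the following consequence.

**Corollary V.2.** *Suppose the final error is asymptotically Bayes-optimal, in the sense that $\mathcal E_n\le(1+o(1))\sum_i(i^\alpha+n)^{-1}$. Then $e_{\rm th}\to0$.*

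*Proof.* Take $L=1$ with price $\rho$. Theorem V.1 gives

$$
\liminf\frac{W-I}{n^{1/\alpha}}\ge\int_0^\infty\min_{0\le s<1}\Big[-\frac12\ln(1-s)+\frac{\rho(1-s)}{(u^\alpha+s)(u^\alpha+1)}\Big]du.
$$

The integrand increases to infinity with $\rho$, so $(W-I)/n^{1/\alpha}\to\infty$. On the other hand, the Gaussian channel formula and concavity of $\ln\det$ give

$$
I\le I(\theta;Z_1,\dots,Z_n)\le\frac12\sum_i\ln(1+ni^{-\alpha})=O(n^{1/\alpha}).\qquad∎
$$

## VI. Discussion

Once the erasure of data is separated from learning, the minimum cost of parametric estimation is logarithmic in the sample size. Its leading term does not depend on precision, because low-order bits that start random and end random cost nothing over a cycle. For $d=1$, $n=10^6$ and single precision, the cost found in [4] is about $3.6\times10^7\,k_BT$. The leading term of (9) at full efficiency is about $14\,k_BT$.

What sets the remaining cost is statistical efficiency. A learner that follows the Cramér–Rao bound dissipates at least half of its work, however slowly it is operated. The frontier has infinite slope at that endpoint, so a small statistical sacrifice saves a good deal. Giving up 1% of statistical efficiency lowers the minimum work by about 9%. In linear regression, the step-size constant of SGD moves the learner along the entire frontier, and no additional memory improves the leading term.

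The results assume one pass over the data. A device that can revisit samples can uncompute its intermediate results [20], and Theorem III.2 does not apply to it. The upper bounds are quasistatic and, like other Landauer costs, omit the cost of the control apparatus. Natural next questions are the frontier for a parameter that drifts in time, and the additional cost of a finite clock speed.

## Appendix A. Examples of Regular Models

*Proof of Lemma III.1.* For each small $\zeta>0$, we give a partition on whose cells the left integral in (5) is at most $O(\zeta)$ times the right integral.

In case 1, choose finitely many cells on which $|p_\theta/p_{\theta'}-1|\le\zeta\le1$. Writing $p=p_\theta$ and $q=p_{\theta'}$,

$$
\frac{|p-q|^3}{q^2}\le\zeta\big(1+\sqrt{p/q}\big)^2(\sqrt p-\sqrt q)^2\le6\zeta(\sqrt p-\sqrt q)^2.
$$

In cases 2 and 3, condition on $x$ and let $g=|f_\theta(x)-f_{\theta'}(x)|/\sigma$. Under $P_{\theta'}$, the likelihood ratio has the law of $\exp(g\xi-g^2/2)$. Since $|e^v-1|\le|v|(1+e^v)$, the conditional left integral is at most $Cg^3e^{Cg^2}$ for an absolute constant $C$. The conditional right integral is

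$$
2(1-e^{-g^2/8})\ge\tfrac14g^2e^{-g^2/8}.
$$

In case 2, choose finitely many cells on which $g\le\zeta$ for all $x$.

In case 3, partition $\mathbb R^d$ into congruent cubes so small that, within each cube, $g$ is the absolute value of a Gaussian variable with root mean square $\zeta'\le\zeta$. After averaging over $x$, the left integral is $O(\zeta'^3)$ and the right is at least a constant times $\zeta'^2$. The cube index has finite entropy because it has finite second moment. ∎

## Appendix B. A Uniform Sphere-packing Bound

*Proof of Lemma III.3.* We may assume that the left side of (8) is finite. Put

$$
\lambda=1-\epsilon,\qquad\bar p=\int p_\theta\,\nu(d\theta),\qquad u=\frac{p_\theta(z)}{\bar p(z)}-1,\qquad A=1+\lambda u.
$$

Then $A\ge\epsilon$, and $\int A\,\nu(d\theta)=1$ for almost every $z$. Let $\mathbb E_0$ denote expectation under $\nu\otimes\bar p$.

*Step 1: a variational bound.* Apply the Donsker–Varadhan inequality $D(Q\|Q')\ge\mathbb E_Qg-\ln\mathbb E_{Q'}e^g$ twice. First take $Q'$ to be the product of the marginals of $Q$, and then take $Q'=P$. This gives

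$$
I_Q\ge\mathbb E_Q\ln A,\qquad D(Q\|P)\ge-\kappa\,\mathbb E_Q\ln A-\ln\mathbb E_PA^{-\kappa}.
$$

The first inequality and $A\ge\epsilon$ show that $\ln A$ is $Q$-integrable. Combining the two, and using $-\ln v\ge1-v$ and $\mathbb E_0A=1$,

$$
D(Q\|P)+\kappa I_Q\ge\mathbb E_0G(u),\qquad G(u)=A-(1+u)A^{-\kappa}. \tag{12}
$$

*Step 2: a pointwise inequality.* Let $f(u)=(1+u)\ln(1+u)-u$, so that $\mathbb E_0f(u)=I_P$. We claim that

$$
G(u)\ge\epsilon f(u)-\epsilon^2|u|^3\qquad(u>-1). \tag{13}
$$

Both $G$ and $f$ vanish at zero together with their first derivatives. Using $\kappa\lambda=\epsilon$ and $(\kappa+1)\lambda=1$,

$$
f''(u)=\frac1{1+u},\qquad G''(u)=\frac\epsilon{1+u}\,A^{-\kappa}\Big(1-\frac{\epsilon^2u^2}{A^2}\Big).
$$

Suppose $u\ge0$. Convexity gives $A^{-\kappa}\ge1-\epsilon u$. Bernoulli's inequality gives $A^{\kappa+2}\ge A^{1/\lambda}\ge1+u\ge\epsilon u$. Hence $G''-\epsilon f''\ge-2\epsilon^2u$, and integrating twice proves (13).

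Suppose $-1<u<0$. On this range $A^{-\kappa}\ge1$ and $\epsilon|u|\le A$, so

$$
G''-\epsilon f''\ge-\frac{\epsilon^3u^2}{(1+u)A^2}.
$$

For $u\le v\le0$ we have $(v-u)/(1+v)\le|u|$. Taylor's formula therefore gives

$$
G(u)-\epsilon f(u)\ge-\epsilon^3\int_u^0\frac{v-u}{1+v}\,\frac{v^2\,dv}{(1+\lambda v)^2}\ge-\epsilon^3|u|^3\int_{-1}^0\frac{dv}{(1+\lambda v)^2}=-\epsilon^2|u|^3.
$$

*Step 3: the cubic term.* The function $q\mapsto|p-q|^3/q^2$ is convex, being a perspective of the convex function $|v-1|^3$. Let $\theta,\theta'$ be independent with law $\nu$. By Jensen's inequality and (5),

$$
\mathbb E_0|u|^3\le\frac\delta2\,\mathbb E\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2=\delta\int\operatorname{Var}_\nu\sqrt{p_\theta}\le\delta\,\mathbb E\int(\sqrt{p_\theta}-\sqrt{\bar p})^2.
$$

The right side is finite. It is also at most $\delta I_P$, because $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$. Substituting this and (13) into (12) proves (8). ∎

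## Appendix C. Attaining the Bound in Smooth Models

We construct the learner for family (B). Constants may depend on the model and on $a$. Put $m=\lceil\ln^4n\rceil$, $\zeta=1/\ln n$ and $\Delta=1/n$.

By compactness, $\theta\mapsto p_\theta$ is bi-Lipschitz on $\Theta$, and $D(P_\theta\|P_{\theta'})=O(|\theta-\theta'|^2)$. For $\theta'$ near $\theta\in\Theta$,

$$
D(P_\theta\|P_{\theta'})=\big(\tfrac12+O(|\theta'-\theta|)\big)\,|\theta'-\theta|^2_{F(\theta)}, \tag{14}
$$

where $|x|_F^2=x^TFx$.

*The learner.* For $t\le m$, keep the histogram of the samples. Estimate $\theta$ by a point of $\Theta$ whose distribution is closest to the empirical one. The mean-squared error is $O(1/t)$. Let $v$ be the estimate at time $m$. By Hoeffding's inequality,

$$
\Pr(|v-\theta|>\zeta)\le Ce^{-cm\zeta^2}=o(n^{-2}).
$$

After time $m$, freeze the histogram and use the bounded function $\psi_v(z)=F(v)^{-1}\nabla_v\ln p_v(z)$. A second register is initialized uniformly on $\Delta\mathbb Z^d\cap[0,1)^d$ and is left alone until time $m$. For $t>m$ it is updated by

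$$
A_t=A_{t-1}+\big[t^{a-1}\psi_v(Z_t)\big]_\Delta.
$$

*Work.* Given $Z_t$, each update is an injective map of the memory. Hence $W=H(M_n)-H(M_0)$. The histogram has entropy $O(\ln m)$. Since $|A_n|=O(n^a)$, the second register ends in one of at most $(Cn^a/\Delta)^d$ states. It starts with entropy $-d\ln\Delta$. Therefore

$$
W\le ad\ln n+O(\ln\ln n).
$$

*Error.* Up to time $t_1=m\ln\ln n$, predict with the histogram estimate. This contributes $O(\ln m+t_1/m)=O(\ln\ln n)$ to the regret.

For $t>t_1$, put

$$
\bar A_t=\frac{A_t}{\sum_{m<s\le t}s^{a-1}},\qquad g(\theta')=\mathbb E_{\theta'}\psi_v(Z).
$$

We have $g(v)=0$, and $\nabla g=I_d+O(\zeta)$ on the ball of radius $3\zeta$ about $v$. For large $n$, the inverse function theorem shows that every point of norm at most $2\zeta$ has a unique preimage in that ball. Define $\hat\theta_t=g^{-1}(\bar A_t)$ if $|\bar A_t|\le2\zeta$, and $\hat\theta_t=v$ otherwise.

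Condition on $(\theta,v)$ with $|v-\theta|\le\zeta$. Then $\bar A_t-g(\theta)$ is the sum of two terms. The first is a weighted average of independent, bounded, centered vectors with covariance $F(\theta)^{-1}+O(\zeta)$. The second comes from initialization and rounding and is $O(t^{-a})=o(t^{-1/2})$. Uniformly for $t>t_1$, the squares of the normalized weights sum to

$$
(1+o(1))\frac{a^2}{(2a-1)t}=\frac{1+o(1)}{\gamma t}.
$$

Hence

$$
\mathbb E\,|\bar A_t-g(\theta)|^2_{F(\theta)}\le(1+o(1))\frac d{\gamma t}.
$$

Also $|g(\theta)|\le3\zeta/2$ and $t^{-a}=o(\zeta)$. Hoeffding's inequality therefore gives $|\bar A_t|\le2\zeta$ except with probability $o(n^{-2})$. When this holds,

$$
|\hat\theta_t-\theta|_{F(\theta)}\le(1+O(\zeta))\,|\bar A_t-g(\theta)|_{F(\theta)}.
$$

On the exceptional events, both the squared error and the divergence are bounded. By (14), $r_t\le(1+o(1))d/(2\gamma t)$ uniformly for $t_1<t\le n$, and $\mathbb E|\hat\theta_n-\theta|^2=O(1/n)$. The learner is $\gamma$-efficient. ∎

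## Appendix D. Derivation of the Scaling Law

The function $V$ is nonincreasing. It is bounded, as the choice $\phi_\ell=\pi/4$ shows. The choice $\phi=0$ gives $V(\beta)\le\sum_\ell\rho_\ell/\beta$. Since $\alpha>1$,

$$
n^{-1/\alpha}\sum_{i\le n}V(i^\alpha/n)\to\int_0^\infty V(u^\alpha)\,du. \tag{15}
$$

Block $\ell$ consists of the $N_\ell=\omega_\ell n$ samples between releases $\ell-1$ and $\ell$. Write $M^\ell=M_{\tau_\ell n}$, and let $\|\cdot\|$ be the $L^2$ norm.

### 1) Lower bound

Define the scores of the blocks and of the memory by

$$
T_i^\ell=\sum_{t\in\text{block }\ell}x_{ti}\xi_t,\qquad S_i^\ell=\mathbb E[T_i^1+\dots+T_i^\ell\mid\theta,M^\ell],\qquad S_i^0=0.
$$

Let $\sin\phi_{i\ell}$ be the absolute correlation of $S_i^\ell$ with $T_i^\ell$, where $\phi_{i\ell}\in[0,\pi/2]$. Set $\phi_{i\ell}=0$ if $S_i^\ell=0$.

*Growth of Fisher information.* Given $(\theta,M^{\ell-1})$, the earlier blocks are independent of $M^\ell$. Thus $S_i^\ell=\mathbb E[S_i^{\ell-1}+T_i^\ell\mid\theta,M^\ell]$, and so

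$$
\|S_i^\ell\|^2=\mathbb E[S_i^\ell S_i^{\ell-1}]+\mathbb E[S_i^\ell T_i^\ell].
$$

The variables $S_i^{\ell-1}$ and $T_i^\ell$ are orthogonal, and $\|T_i^\ell\|^2=N_\ell$. By Bessel's inequality, the first term on the right is at most $\|S_i^\ell\|\,\|S_i^{\ell-1}\|\cos\phi_{i\ell}$. Hence

$$
\|S_i^\ell\|\le\|S_i^{\ell-1}\|\cos\phi_{i\ell}+\sqrt{N_\ell}\sin\phi_{i\ell}.
$$

By induction and (11), $\|S_i^\ell\|^2\le n\,s_\ell(\phi_i)$.

*Dissipation.* The vector $T^\ell=(T_i^\ell)_{i\le n}$ is a function of $\theta$ and block $\ell$, and it is independent of $\theta$. By (4),

$$
\sum_{t\in\text{block }\ell}j_t\ge h(T^\ell)-h(T^\ell|\theta,M^\ell).
$$

Given the noise variables, $T^\ell$ is isotropic Gaussian with variance $\sum_t\xi_t^2$. Since $\mathbb E\ln\chi_N^2\ge\ln N-2/N$,

$$
h(T^\ell)\ge\frac n2\ln(2\pi eN_\ell)-\frac1{\omega_\ell}.
$$

Linear prediction of $T_i^\ell$ from $S_i^\ell$ leaves mean-squared error $N_\ell\cos^2\phi_{i\ell}$. Hence

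$$
h(T^\ell|\theta,M^\ell)\le\sum_{i\le n}\frac12\ln\big(2\pi eN_\ell\cos^2\phi_{i\ell}\big).
$$

Summing over blocks and using (3),

$$
W-I\ge-\sum_{i\le n}\sum_\ell\ln\cos\phi_{i\ell}-\sum_\ell\frac1{\omega_\ell}. \tag{16}
$$

In particular, these angles are all less than $\pi/2$.

*Error.* We use the van Trees argument [19]. Given the first $\ell$ blocks, $M^\ell$ and the other coordinates of $\theta$, the variable $\theta_i$ is Gaussian. The derivative of its log-density is $T_i^1+\dots+T_i^\ell-i^\alpha\theta_i$. For $\hat\theta_i=\mathbb E[\theta_i|M^\ell]$, integration by parts followed by conditioning on $(\theta,M^\ell)$ gives

$$
\mathbb E\big[(\hat\theta_i-\theta_i)(S_i^\ell-i^\alpha\theta_i)\big]=1.
$$

Since $\mathbb E[S_i^\ell\theta_i]=0$, the Cauchy–Schwarz inequality yields

$$
\mathbb E(\hat\theta_i-\theta_i)^2\ge\frac1{i^\alpha+n\,s_\ell(\phi_i)}.
$$

Combining this with (16), every learner satisfies

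$$
\Phi\ge\sum_{i\le n}V(i^\alpha/n)-\sum_\ell\frac1{\omega_\ell}.
$$

With (15), this is the lower bound.

### 2) Upper bound

Fix a small $\delta>0$ and a large $K$. Let $k=\lfloor Kn^{1/\alpha}\rfloor$ and $\Delta=n^{-2}$.

*Pilot estimate.* Since $\mathbb E[yx_i|\theta]=\theta_i$, there are constants $i_0$ and $m$, depending on $\delta$, with the following property. Averaging finitely quantized values of $y_tx_{ti}$ over $t\le m$, for each $i\le i_0$, gives an estimate $v$ with $\mathbb E|\theta-v|^2\le\delta$. Here $v_i=0$ for $i>i_0$. The learner stores these quantized values and keeps them. Their entropy is $O(1)$.

*Accumulators.* For $i_0<i\le k$, choose angles attaining $V(i^\alpha/n)$. For $i\le i_0$, take all angles equal to $\pi/4$. Suppressing the index $i$, define

$$
q_\ell=\prod_{\ell'\le\ell}\cos^{-2}\phi_{\ell'},\qquad c_\ell=\sqrt{q_\ell/\omega_\ell}\,\sin\phi_\ell.
$$

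Induction using (11) gives

$$
1+\sum_{\ell'\le\ell}c_{\ell'}^2\omega_{\ell'}=q_\ell,\qquad\sum_{\ell'\le\ell}c_{\ell'}\omega_{\ell'}=\sqrt{q_\ell s_\ell}.
$$

Register $A_i$ starts as an independent standard Gaussian rounded to $\Delta\mathbb Z$. For each $t>m$ in block $\ell$, add to it

$$
\big[c_\ell\,n^{-1/2}x_{ti}(y_t-v^Tx_t)\big]_\Delta.
$$

Given $(\theta,v)$, the product $x_{ti}(y_t-v^Tx_t)$ has mean $\theta_i-v_i$ and variance at most $1+2|\theta-v|^2$. At release $\ell$, therefore,

$$
A_i=(1+O(1/n))\sqrt{nq_\ell s_\ell}\,(\theta_i-v_i)+\Xi_i+O(1/n).
$$

The deterministic factor $1+O(1/n)$ accounts for the $m$ skipped samples, and the last term accounts for rounding. The noise $\Xi_i$ is centered given $(\theta,v)$ and satisfies $1\le\mathbb E\,\Xi_i^2\le(1+2\delta)q_\ell$.

*Error.* For $i_0<i\le k$ and large $n$, the best linear estimate of $\theta_i$ from $A_i$ has mean-squared error at most

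$$
\frac{1+3\delta}{i^\alpha+ns_\ell}. \tag{17}
$$

For $i\le i_0$, rescaling $A_i$ and adding $v_i$ gives error $O(1/n)$. The modes $i>k$ are estimated by zero. They contribute at most $CK^{1-\alpha}n^{1/\alpha}$ to $\Phi$, where $C$ does not depend on $K$ or $\delta$.

*Dissipation.* Every update is injective given the sample, so $W=H(M_n)-H(M_0)$. Each register starts with entropy at least $\frac12\ln(2\pi e)-\ln\Delta$. It ends with entropy at most $\frac12\ln\big(2\pi e(\mathbb EA_i^2+\Delta^2/12)\big)-\ln\Delta$. Hence

$$
W\le\sum_{i_0<i\le k}\frac12\ln\big[(1+3\delta)\,q_{iL}\,(1+ns_{iL}i^{-\alpha})\big]+O(\ln n).
$$

The $\theta_i$ are independent Gaussians, so (17) gives

$$
I\ge\sum_{i_0<i\le k}I(\theta_i;M_n)\ge\sum_{i_0<i\le k}\frac12\ln\frac{1+ns_{iL}i^{-\alpha}}{1+3\delta}.
$$

Subtract, use $\frac12\ln q_{iL}=-\sum_\ell\ln\cos\phi_{i\ell}$, and add the error terms:

$$
\Phi\le(1+3\delta)\sum_{i\le k}V(i^\alpha/n)+3\delta k+CK^{1-\alpha}n^{1/\alpha}+O(\ln n).
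$$

Divide by $n^{1/\alpha}$. Letting $n\to\infty$, then $\delta\to0$, and then $K\to\infty$ completes the proof of Theorem V.1. ∎
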